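\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\nrk}{nrk}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rs}{rs}
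\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Exact Data-Based Tests for Vector Relative Degree and Stable Zero Dynamics in Noise-Free Discrete-Time Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several feedback designs rely on two structural properties of the plant: its vector relative degree and the stability of its zero dynamics. We determine exactly when finitely many noise-free input--output sequences establish these properties for a discrete-time linear system, given upper bounds on its lag and McMillan degree. Neither persistency of excitation nor controllability is assumed. The criterion for the zero dynamics holds for any numbers of inputs and outputs and does not presuppose a relative degree. It extends and corrects a theorem of Schaa and Berger on square systems with known lag, McMillan degree and relative degree sum. A second criterion treats square systems that are known to be controllable and invertible. Informativity for the vector relative degree can be decided in polynomial time if the system is square, if only the lag is bounded, or if the bound on the McMillan degree is the smallest one compatible with the data. For data consisting of several sequences, the general problem is coNP-hard, and so is informativity for instability of the zero dynamics.
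\end{abstract}

\section{Introduction}

Controllers such as the funnel controller~\cite{BIR} do not use a model of the plant. They use structural information instead, above all the relative degree and the stability of the zero dynamics. One would like to obtain this information from an experiment, even if the experiment is too poor to identify the plant. In the framework of van Waarde et al.~\cite{WETC}, data are informative for a property if every system in the model class that explains them has this property.

Schaa and Berger~\cite{SB} studied this question for input--output data. They characterize informativity for the relative degree of single-input single-output (SISO) systems with known lag~\cite[Thm.~14]{SB} and give a sufficient condition in the multivariable case~\cite[Cor.~16]{SB}. Their main theorem on zero dynamics~\cite[Thm.~25]{SB} concerns square systems with known lag, McMillan degree and vector relative degree sum. It addresses stability only jointly with the existence of a vector relative degree, and one of its conditions is itself an informativity property, namely informativity for the relative degree sum.

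Other related results use different data or ask different questions. Eising and Trentelman~\cite{ET} characterize informativity for strong detectability and left-invertibility when the state is measured and only the state matrix is unknown. Celi and Pasqualetti~\cite{CP} compute zero dynamics from sufficiently rich experiments. Under bounds on the lag and the state dimension, Camlibel and Rapisarda~\cite{CR} characterize informativity for identification, and Stevens and Coulson~\cite{SC} give sufficient conditions for unique prediction.

In the present work, the data are noise-free, time is discrete, and the prior knowledge consists of upper bounds $L$ and $N$ on the lag and the McMillan degree. We prove the following.
\begin{itemize}
\item Theorem~\ref{thm:zd}, the main result, characterizes informativity for stable zero dynamics for any numbers of inputs and outputs, whether or not a vector relative degree exists. Corollary~\ref{cor:square} gives an explicit test for the joint property of~\cite[Thm.~25]{SB}, without knowledge of the relative degree sum. One of the conditions stated there turns out not to be necessary (Example~\ref{ex:a}).
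\item Theorem~\ref{thm:contr} gives the criterion for square systems that are known to be controllable and invertible.
\item Theorem~\ref{thm:rd} characterizes informativity for the vector relative degree. The problem is solvable in polynomial time for square systems and for the two extreme values of $N$. For data consisting of several sequences, it is coNP-hard in general (Proposition~\ref{prop:hard}), as is informativity for instability of the zero dynamics (Proposition~\ref{prop:unst}).
\end{itemize}

The analysis in~\cite{SB} rests on the most powerful unfalsified model, which contains the trajectories shared by all explaining systems. We work with the equations of these systems instead, and describe them as perturbations of one model of least order. The construction of that model from left kernels of Hankel matrices is known~\cite{W86,Heij,CR}, and parametrizing all exact models from a minimal one is a classical idea~\cite{AW}. The new part is the analysis of how these perturbations, which are constrained differently in each equation, act on delays and zeros.

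Section~\ref{sec:pre} describes the set of explaining systems. Section~\ref{sec:rd} treats the relative degree, and Section~\ref{sec:zd} treats the zero dynamics and contains numerical examples. Section~\ref{sec:con} lists open questions.

\medskip\noindent\textbf{Notation.}
We write $M_i$ for the $i$-th row of a matrix $M$, $\rs M$ for its real row space, and $\epsilon_i$ for the $i$-th unit column vector. Matrices may be void. The rank of a polynomial matrix over $\R(s)$ is denoted by $\nrk$. For a scalar or vector Laurent series $f$, $[s^k]f$ is the coefficient of $s^k$, and $\ord f$ is the least $k$ with $[s^k]f\ne0$, where $\ord 0=\infty$. For $\ell\in\N_0^p$ let $|\ell|=\sum_i\ell_i$; vectors are compared entrywise. We put
\[
\DD=\{\lambda\in\C: 0<|\lambda|\le1\}.
\]
In statements on complexity, the data are rational and $m,p,L,N$ are encoded in unary. The following symbols are introduced in Section~\ref{sec:pre}.

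\begin{center}
\begin{tabular}{rl}
\toprule
$\Sigma_\Dc$ & systems within the bounds $L,N$ that explain the data $\Dc$\\
$\Nc_k$ & equations of degree at most $k$ satisfied by the data\\
$\Kc_k$ & those equations in $\Nc_k$ that do not involve the present output\\
$(R^0,\nu)$, $\Bc^0$ & reference model and its behavior\\
$\delta$ & the difference $N-|\nu|$\\
$\Fc_\ell$ & perturbations of $R^0$ with index vector $\ell$\\
\bottomrule
\end{tabular}
\end{center}

\section{Preliminaries: Linear systems and data}\label{sec:pre}

\subsection{Behaviors and integer invariants}

Fix $m,p\ge1$. Let $\Lc^{m,p}$ be the set of input--output behaviors $\Bc\subseteq(\R^{m+p})^{\N_0}$ of the systems
\[
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),
\]
with $m$ inputs and $p$ outputs, and write $w=(u,y)$. A representation of $\Bc$ with least state dimension is called minimal. It is observable, its state dimension is the McMillan degree $n(\Bc)$, and its observability index is the lag $l(\Bc)$. We call $\Bc$ controllable if its minimal representations are controllable. The impulse response is encoded in the power series $H(s)=D+\sum_{k\ge1}CA^{k-1}Bs^k$, so that $s$ stands for the unit delay.

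\begin{definition}
A system $\Bc$ has \emph{vector relative degree} $r\in\N_0^p$ if $\ord H_i\ge r_i$ for all $i$ and the \emph{decoupling matrix} $G$ with rows $G_i=[s^{r_i}]H_i$ has rank $p$. It has \emph{stable zero dynamics} if, along every trajectory $(u,0)\in\Bc$, the input and the state of a minimal representation converge to zero.
\end{definition}

We partition polynomial rows as $e=(e^u,e^y)\in\R[s]^{1\times(m+p)}$. If $\deg e\le k\le t$, let
\[
(e*w)(t)=\sum_{j=0}^k([s^j]e)\,w(t-j).
\]
The homogenization of such a row in degree $k$ is $\sum_{j=0}^k([s^j]e)z_0^{k-j}z_1^j$.

\begin{definition}
A \emph{model} is a pair $(R,\ell)$ with $R=[Q,P]\in\R[s]^{p\times(m+p)}$ and $\ell\in\N_0^p$ such that $\deg R_i\le\ell_i$ for all $i$ and $P(0)\in\R^{p\times p}$ is invertible. Its behavior is
\[
\Bc(R,\ell)=\{w:(R_i*w)(t)=0\text{ for all $i$ and all }t\ge\ell_i\}.
\]
We write $\hat R(z_0,z_1)$ for the matrix whose $i$-th row is the homogenization of $R_i$ in degree $\ell_i$.
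\end{definition}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] The behaviors of models are exactly the elements of $\Lc^{m,p}$. For $\Bc=\Bc(R,\ell)$ we have $n(\Bc)=|\ell|$, $l(\Bc)=\max_i\ell_i$ and $H=-P^{-1}Q$.
\item[(ii)] $\Bc(R,\ell)$ is controllable if, and only if, $\hat R$ has rank $p$ at every point of $\C^2\setminus\{0\}$.
\item[(iii)] $\Bc(R,\ell)$ has stable zero dynamics if, and only if, $\rk Q(\lambda)=m$ for all $\lambda\in\DD$.
\item[(iv)] A sequence $w(0),\dots,w(T-1)$ extends to an element of $\Bc(R,\ell)$ if, and only if, $(R_i*w)(t)=0$ for all $i$ and $\ell_i\le t<T$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Bc(R,\ell)=\ker\tilde R(\sigma)$, where $(\sigma w)(t)=w(t+1)$ and
\[
\tilde R(z)=[\tilde Q(z),\tilde P(z)]=\diag(z^{\ell_i})R(1/z)=\hat R(z,1).
\]
The definition of a model says that $\tilde P$ is row reduced with row degrees $\ell_i$ and that $\tilde P^{-1}\tilde Q$ is proper. Thus (i) is the classical correspondence between such kernel representations and observable realizations with observability indices $\ell_i$, see~\cite{W86} and~\cite[Sec.~6.4]{Kai}. The realization is controllable exactly when $\tilde P$ and $\tilde Q$ are left coprime. Since $\hat R(1,0)=R(0)$ has rank $p$, this gives (ii).

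By the Smith form, all solutions of $\tilde Q(\sigma)u=0$ converge to zero exactly when $\rk\tilde Q(z)=m$ for $|z|\ge1$. By observability the state then converges as well, which gives (iii). Finally, since $P(0)$ is invertible, the equations that are active at a time $t\ge T$ can always be solved for $y(t)$. This gives (iv).
\end{proof}

\subsection{Data informativity}

A data set $\Dc$ is a finite family of finite sequences in $\R^{m+p}$, whose lengths may differ. A system \emph{explains} $\Dc$ if each sequence is the initial part of one of its trajectories. Given $L,N\in\N_0$, let
\[
\Sigma_\Dc=\{\Bc\in\Lc^{m,p}:\Bc\text{ explains }\Dc,\ l(\Bc)\le L,\ n(\Bc)\le N\}.
\]
The data are \emph{informative} for a property if all systems in $\Sigma_\Dc$ have it. Throughout, we assume that
\begin{equation}\label{eq:standing}
\Sigma_\Dc\neq\emptyset\qquad\text{and}\qquad N\le pL .
\end{equation}
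The first assumption holds if the bounds are valid for the true system. The second is no restriction, since $n(\Bc)\le p\,l(\Bc)$. The choice $N=pL$ expresses that only the lag is bounded.

Let $\Nc_k$ be the real vector space of all rows $e$ with $\deg e\le k$ such that $(e*w)(t)=0$ for each sequence $w(0),\dots,w(T-1)$ in $\Dc$ and all $k\le t<T$. Put
\[
\Kc_k=\{e\in\Nc_k:e^y(0)=0\},\qquad \Lambda_k=\{e^y(0):e\in\Nc_k\}.
\]
In coefficients, $\Nc_k$ is the left kernel of the Hankel matrix $\Hc_{k+1}$ whose columns are the data windows of length $k+1$. Deleting the rows of the last output sample gives the left kernel $\Kc_k$. Directly from the definitions,
\begin{equation}\label{eq:shift}
\Nc_k+s\Nc_k\subseteq\Nc_{k+1},\qquad \Kc_k+s\Nc_k\subseteq\Kc_{k+1}.
\end{equation}
By Lemma~\ref{lem:basic}(iv), $\Bc(R,\ell)$ explains $\Dc$ if, and only if, $R_i\in\Nc_{\ell_i}$ for all $i$. For large $k$ there are no windows, and $\Nc_k$ contains every row of degree at most $k$. Without the bounds, every impulse response would therefore be compatible with the data. For this reason we also read the known lag and McMillan degree in~\cite{SB} as restrictions on the model class.

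\subsection{The set of explaining systems}

The spaces $\Lambda_k$ increase, and $\Lambda_L=\R^{1\times p}$ by~\eqref{eq:standing}. Let
\[
\nu_i=\min\{k:\dim\Lambda_k\ge i\},\qquad 1\le i\le p.
\]
Choose rows $R^0_i\in\Nc_{\nu_i}$ such that $R^0=[Q^0,P^0]$ has $P^0(0)$ invertible. Then the rows $P^0_i(0)$ with $\nu_i\le k$ form a basis of $\Lambda_k$. We call $(R^0,\nu)$ the \emph{reference model} and denote its behavior and impulse response by $\Bc^0$ and $H^0$. All results hold for every such choice. For a single sequence, $\nu_p$ and $|\nu|$ are the shortest lag and the least state dimension computed in~\cite{CR}.

Put $\delta=N-|\nu|$. A vector $\ell\in\N_0^p$, not necessarily ordered, is \emph{admissible} if $\nu_i\le\ell_i\le L$ for all $i$ and $|\ell|\le N$. For such $\ell$ let
\[
\Fc_\ell=\{R^0+E: E_i\in\Kc_{\ell_i}\text{ for all }i\}.
\]

\begin{lemma}\label{lem:param}
\begin{enumerate}
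\item[(i)] If $\ell$ is admissible and $R\in\Fc_\ell$, then $\Bc(R,\ell)\in\Sigma_\Dc$.
\item[(ii)] Each $\Bc\in\Sigma_\Dc$ has a model $(UR^0+E,\ell)$, where $\ell$ is admissible, $E_i\in\Kc_{\ell_i}$, and $U\in\R^{p\times p}$ is lower triangular with unit diagonal. In particular, $\delta\ge0$ and $\Bc^0\in\Sigma_\Dc$.
\item[(iii)] If $\delta=0$, then $\Sigma_\Dc=\{\Bc(R,\nu):R\in\Fc_\nu\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) we have $R_i\in\Nc_{\ell_i}$ and $P(0)=P^0(0)$, which proves the claim.

For (ii), take a model $(R,\ell)$ of $\Bc$ and let $U=P(0)P^0(0)^{-1}$. The behavior is unchanged if we scale a row, permute the rows together with their indices, or add a real multiple of row $j$ to another row $i$ with $\ell_i\ge\ell_j$. Whenever two rows of $U$ have their last nonzero entries in the same column, an operation of the last type removes one of these entries. After finitely many steps these columns are distinct, and permuting and scaling makes $U$ lower triangular with unit diagonal. Since $P_i(0)\in\Lambda_{\ell_i}$ and $U_{ii}=1$, we get $\nu_i\le\ell_i$. Hence $(UR^0)_i\in\Nc_{\ell_i}$ and $E_i:=R_i-(UR^0)_i\in\Kc_{\ell_i}$.

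If $\delta=0$, then $\ell=\nu$ is nondecreasing. Multiplication by $U^{-1}$ is then a composition of the above operations, and $R^0+U^{-1}E\in\Fc_\nu$. This proves (iii).
\end{proof}

The next lemma is used to construct data with prescribed equations.

\begin{lemma}\label{lem:real}
Let finitely many rows $f_j$ and integers $k_j\ge\deg f_j$ be given. Then there is a data set with
\[
\Nc_k=\spn\{s^if_j:0\le i\le k-k_j\},\qquad 0\le k\le L.
\]
For rational coefficients it can be computed in polynomial time. We say that it is generated by the rows $f_j$ at the levels $k_j$.
\end{lemma}

\begin{proof}
Denote the right-hand side by $\Nc_k^*$. For every $k\le L$, include in $\Dc$ a basis of the space of sequences $w$ of length $k+1$ with $(e*w)(k)=0$ for all $e\in\Nc_k^*$. Then $\Nc_k\subseteq\Nc_k^*$. Conversely, if $e\in\Nc_k^*$ and $k\le k'\le L$, then $s^ie\in\Nc_{k'}^*$ for $0\le i\le k'-k$. Hence $e$ annihilates all windows of the sequences of length $k'+1$.
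\end{proof}

\section{Relative degree of linear systems}\label{sec:rd}

\subsection{Vector relative degree and data informativity}

We say that a matrix $R=[Q,P]$ with $P(0)$ invertible has vector relative degree $r$ if $H=-P^{-1}Q$ does. We first remove the factor $U$ in Lemma~\ref{lem:param}(ii).

\begin{lemma}\label{lem:red}
The data are informative for the vector relative degree $r$ if, and only if, for every admissible $\ell$ all matrices in $\Fc_\ell$ have vector relative degree $r$.
\end{lemma}

\begin{proof}
Necessity follows from Lemma~\ref{lem:param}(i). Call a matrix \emph{bad} if it does not have vector relative degree $r$, and suppose that the data are not informative. By Lemma~\ref{lem:param}(ii) there is a bad matrix
\[
R^0+U^{-1}E=R^0+\sum_jb_jE_j,\qquad b_j\in\spn\{\epsilon_j,\dots,\epsilon_p\},\quad E_j\in\Kc_{\ell_j},
\]
with $\ell$ admissible. Fix $j$. We claim that $b_j$ can be replaced by a multiple of some $\epsilon_i$, $i\ge j$, so that the matrix stays bad.

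Assume the contrary. Then the matrix $[Q',P']$ obtained for $b_j=0$ has vector relative degree $r$, with impulse response $H'$ and decoupling matrix $G'$. If $b_j$ is replaced by $b$, the Sherman--Morrison formula gives the impulse response
\[
H_b=H'-\frac{P'^{-1}b\,(E_j^u+E_j^yH')}{1+E_j^yP'^{-1}b},
\]
where the denominator is $1+O(s)$. Since $H_{b_j}\ne H'$, we can write $E_j^u+E_j^yH'=s^a(x+O(s))$ with a real row $x\ne0$. The assumption for $b=\epsilon_i$ yields $\ord(P'^{-1})_{hi}\ge r_h-a$ for all $h$ and all $i\ge j$. Hence, for every $b\in\spn\{\epsilon_j,\dots,\epsilon_p\}$, the $h$-th row of $H_b$ has order at least $r_h$, and the decoupling matrix is $G'-(Mb)x$, where $M_{hi}=[s^{r_h-a}](P'^{-1})_{hi}$.

As the matrix is bad for $b=b_j$, there is a row $\eta\neq0$ with $\eta G'=(\eta Mb_j)x$. Since $\rk G'=p$, we have $\eta Mb_j\ne0$. Thus some multiple $b$ of some $\epsilon_i$, $i\ge j$, satisfies $\eta Mb=\eta Mb_j$. This $b$ gives a bad matrix, a contradiction.

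Applying the claim for $j=1,\dots,p$ in turn gives a bad matrix $R^0+E'$, in which $E'_i$ is a real combination of rows $E_j$ with $j\in J_i$. Here the sets $J_i\subseteq\{1,\dots,i\}$ are disjoint. Let $\ell'_i$ be the maximum of $\nu_i$ and the $\ell_j$ with $j\in J_i$. Since $\nu_j\le\nu_i$ for $j\in J_i$, we have $\ell'_i-\nu_i\le\sum_{j\in J_i}(\ell_j-\nu_j)$. So $\ell'$ is admissible, and $R^0+E'\in\Fc_{\ell'}$.
\end{proof}

Let $\Gamma=(P^0)^{-1}$. For a row $e$ define the rows of power series
\[
\alpha(e)=e^u+e^yH^0,\qquad \beta(e)=e^y\Gamma=(\beta_1(e),\dots,\beta_p(e)),
\]
and apply $\alpha,\beta$ to matrices row by row. For $R=R^0+E\in\Fc_\ell$ put $X=P^0(H-H^0)$. The identity $Q+PH=0$ becomes
\begin{equation}\label{eq:X}
H=H^0+\Gamma X,\qquad X+\beta(E)X+\alpha(E)=0,\qquad \beta(E)=O(s).
\end{equation}
Thus an error in one equation can reach an output through other equations. To measure the resulting delay, let
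\[
a(k)=\min_{e\in\Kc_k}\ord\alpha(e),\qquad c(k,j)=\min_{e\in\Kc_k}\ord\beta_j(e)\ge1 .
\]
For admissible $\ell$, assign to a walk $j_1,\dots,j_h$ in $\{1,\dots,p\}$, $h\ge1$, the weight
\begin{equation}\label{eq:weight}
c(\ell_{j_1},j_2)+\dots+c(\ell_{j_{h-1}},j_h)+a(\ell_{j_h}).
\end{equation}
Let $d_j=d_j(\ell)\in\N_0\cup\{\infty\}$ be the least weight of a walk starting at $j$. Every tail of a minimizing walk of finite weight is again minimizing. Along such a walk we therefore have
\begin{equation}\label{eq:decr}
d_{j_1}>d_{j_2}>\dots>d_{j_h}.
\end{equation}

\begin{lemma}\label{lem:delay}
Let $\ell$ be admissible. Then $\ord X_j\ge d_j(\ell)$ for all $R\in\Fc_\ell$ and all $j$, and for every $i$,
\[
\min_{R\in\Fc_\ell}\ord(H-H^0)_i=\min_j\big(\ord\Gamma_{ij}+d_j(\ell)\big).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:X}, $X=-\sum_{h\ge0}(-\beta(E))^h\alpha(E)$. So $X_j$ is a sum over the walks starting at $j$, and the order of each term is at least the weight of the walk. This proves the first claim and the inequality ``$\ge$''. It also shows that every coefficient of $H$ depends polynomially on $E$.

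Let the right-hand side have the finite value $\rho$, attained by $j_1$ and a minimizing walk $j_1,\dots,j_h$. Its vertices are distinct by~\eqref{eq:decr}. Choose $e_t\in\Kc_{\ell_{j_t}}$ attaining the $t$-th term of~\eqref{eq:weight}. Put $E_{j_t}=\tau_te_t$, and let the other rows of $E$ be zero. In the polynomial $[s^\rho](H-H^0)_i$, the coefficient of $\tau_1\cdots\tau_h$ is a sum over the orderings of $\{j_1,\dots,j_h\}$. An ordering can contribute only if it is a minimizing walk, so by~\eqref{eq:decr} only the given one does. Its contribution is nonzero by the choice of the $e_t$. Hence $\ord(H-H^0)_i=\rho$ for suitable real $\tau_t$.
\end{proof}

It remains to treat the decoupling matrix. Suppose that $\Bc^0$ has vector relative degree $r$ and decoupling matrix $G^0$. Fix an admissible $\ell$ and let $J=\{j:d_j<\infty\}$. For $1\le i\le p$ and $j\in J$ put
\[
\bar\Gamma_{ij}=[s^{r_i-d_j}]\Gamma_{ij},\qquad
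\phi_j(e)=\Big([s^{d_j}]\alpha(e),\ \big([s^{d_j-d_h}]\beta_h(e)\big)_{h\in J}\Big).
\]
For $S\subseteq J$, let $\Phi_\ell(S)$ be the union of the supports of all real rows $\xi=(\xi_j)_{j\in J}$ with
\begin{equation}\label{eq:Phi}
\supp\xi\subseteq S,\qquad (0_{1\times m},\xi)\in\rs[G^0,\bar\Gamma]+\sum_{j\in S}\phi_j(\Kc_{\ell_j}).
\end{equation}
These rows form a vector space, so $\Phi_\ell(S)$ is found by solving linear equations. We write $\Phi_\ell^p$ for the $p$-fold iterate.

\begin{theorem}\label{thm:rd}
Assume~\eqref{eq:standing}. The data are informative for the vector relative degree $r$ if, and only if, $\Bc^0$ has vector relative degree $r$ and, for every admissible $\ell$,
\begin{enumerate}
\item[(a)] $\ord\Gamma_{ij}+d_j(\ell)\ge r_i$ for all $i,j$, and
\item[(b)] $\Phi_\ell^p(J)=\emptyset$.
\end{enumerate}
It suffices to check $\ell=\nu$ if $\delta=0$, and $\ell=(L,\dots,L)$ if $N=pL$.
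\end{theorem}

\begin{proof}
The condition on $\Bc^0$ is necessary, so assume it. By Lemma~\ref{lem:red} it suffices to show, for fixed $\ell$, that (a) and (b) hold exactly when all matrices in $\Fc_\ell$ have vector relative degree $r$. The last assertion then follows, because in both cases the indicated family contains all others.

\textbf{Step 1}: By Lemma~\ref{lem:delay}, (a) says that $\ord H_i\ge r_i$ for all $i$ and all $R\in\Fc_\ell$. Assume (a) from now on.

\textbf{Step 2}: Let $\bar X$ have the rows $[s^{d_j}]X_j$ and let $[\bar\alpha,\bar\beta]$ have the rows $\phi_j(E_j)$, $j\in J$. We have $X_j=0$ for $j\notin J$, and $\ord\beta_h(E_j)\ge c(\ell_j,h)\ge d_j-d_h$ for $j,h\in J$. Comparing coefficients in~\eqref{eq:X} therefore gives
\[
G=G^0+\bar\Gamma\bar X,\qquad (I+\bar\beta)\bar X=-\bar\alpha .
\]
The entry $\bar\beta_{jh}$ vanishes unless $d_j>d_h$, so $I+\bar\beta$ is invertible. Thus $G$ is a Schur complement in
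\[
\begin{bmatrix}G^0&\bar\Gamma\\ \bar\alpha&I+\bar\beta\end{bmatrix},
\]
and $\rk G<p$ holds exactly when this matrix has a nonzero left null vector $(\eta,\xi)$, that is,
\[
\eta[G^0,\bar\Gamma]+(0,\xi)+\sum_{j\in J}\xi_j\phi_j(E_j)=0 .
\]
Here $\xi\ne0$, because $\rk G^0=p$.

\textbf{Step 3}: The rows $E_j\in\Kc_{\ell_j}$ vary independently. So $\rk G<p$ occurs in $\Fc_\ell$ exactly when some $\xi\neq0$ satisfies~\eqref{eq:Phi} with $S=\supp\xi$. A generic solution of~\eqref{eq:Phi} has support $\Phi_\ell(S)$, so this means that $\Phi_\ell$ has a nonempty fixed point. The map $\Phi_\ell$ is monotone and satisfies $\Phi_\ell(S)\subseteq S$. Hence its largest fixed point is $\Phi_\ell^p(J)$.
\end{proof}

If only the lag is bounded, we obtain the following multivariable extension of~\cite[Thm.~14]{SB}.

\begin{corollary}\label{cor:lag}
Let $N=pL$, $d=a(L)$ and $V=\{[s^d]\alpha(e):e\in\Kc_L\}$, with $V=\{0\}$ if $d=\infty$. The data are informative for the vector relative degree $r$ if, and only if, $\Bc^0$ has vector relative degree $r$, $\max_ir_i\le d$, and every row $\eta$ with $\eta G^0\in V$ satisfies $\eta_i=0$ for all $i$ with $r_i=d$.
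\end{corollary}

\begin{proof}
For $\ell=(L,\dots,L)$ all $d_j$ equal $d$. Since $\Gamma(0)$ is invertible, condition (a) reads $\max_ir_i\le d$. In Step~2 above we have $\bar\beta=0$. So $G_i=G_i^0$ if $r_i<d$, while the rows $G_i$ with $r_i=d$ range independently over $G^0_i+V$. All these matrices have rank $p$ exactly under the last condition.
\end{proof}

\begin{example}
The data of~\cite[Ex.~1]{SB} are not covered by~\cite[Cor.~16]{SB}. They are given on $0\le t\le8$, and $u_1,u_2,y_1,y_2$ are unit pulses at the times $2,7,4,8$. For $L=2$ and $N=4$ we can take $H^0=\diag(s^2,s)$, and $\Kc_2$ is spanned by $(0,s^2,0,0)$, $(0,0,0,s)$ and $(0,0,0,s^2)$. Thus $G^0=I$, $d=2$ and $V=\spn\{(0,1)\}$. Corollary~\ref{cor:lag} confirms informativity for $r=(2,1)$.
\end{example}

\subsection{Square systems and computational complexity}

In general there are exponentially many admissible vectors. For square systems they need not be enumerated. If $m=p$ and $\Bc^0$ has a vector relative degree, then $\det Q^0\ne0$, and we define
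\[
\theta(e)=e^u(Q^0)^{-1},\qquad \omega(k,j)=\min_{e\in\Kc_k}\ord\theta_j(e)\in\Z\cup\{\infty\}.
\]
A \emph{labelled walk} is a sequence of pairs $(j_1,k_1),\dots,(j_h,k_h)$ with $1\le h\le p$, $\nu_{j_t}\le k_t\le L$ and $\sum_t(k_t-\nu_{j_t})\le\delta$. We set $j_{h+1}=j_1$.

\begin{theorem}\label{thm:rdsquare}
Assume~\eqref{eq:standing} and $m=p$. The data are informative for the vector relative degree $r$ if, and only if, $\Bc^0$ has vector relative degree $r$ and every labelled walk satisfies
\begin{align}
\ord\Gamma_{ij_1}+\sum_{t=1}^{h-1}c(k_t,j_{t+1})+a(k_h)&\ge r_i\qquad\text{for all }i,\label{eq:path}\\
\sum_{t=1}^h\omega(k_t,j_{t+1})&\ge1.\label{eq:cycle}
\end{align}
\end{theorem}

\begin{proof}
Assume that $\Bc^0$ has vector relative degree $r$.

\textbf{Step 1}: If a vertex $j_t$ is repeated, deleting the resulting loop does not increase the left-hand side of~\eqref{eq:path}, and the sum in~\eqref{eq:cycle} splits into two sums of the same kind. So only labelled walks with distinct vertices matter. These are the sequences with distinct vertices and $k_t=\ell_{j_t}$ for some admissible $\ell$. Hence~\eqref{eq:path} is equivalent to condition (a) of Theorem~\ref{thm:rd} for all admissible $\ell$. Assume this condition and fix $\ell$.

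Consider the directed graph on $\{1,\dots,p\}$ with weight $\omega(\ell_j,i)$ on the arc $j\to i$. We must show that $\det G\ne0$ throughout $\Fc_\ell$ exactly when all its cycles have positive weight. We have $\det H=s^{|r|}(\det G+O(s))$, $Q=(I+\theta(E))Q^0$ and $P(0)=P^0(0)$. Therefore
\begin{equation}\label{eq:det}
\det(I+\theta(E))=\frac{\det G}{\det G^0}+O(s).
\end{equation}
If all cycles have positive weight, then all principal minors of $\theta(E)$ have positive order, and $\det G=\det G^0\ne0$.

\textbf{Step 2}: Suppose that $\det G\ne0$ throughout $\Fc_\ell$. By~\eqref{eq:det}, $\det G$ is affine in each row of $E$. Having no zero, it is constant, so $\det(I+\theta(E))=1+O(s)$ for all $E$. Replacing $E_j$ by $\tau_jE_j$ and comparing coefficients in $\tau$ shows that every principal minor of $\theta(E)$ has positive order.

By avoiding finitely many proper subspaces, choose $E$ with $\ord\theta_i(E_j)=\omega(\ell_j,i)$ for all $i,j$. Suppose that the least mean weight $\bar\omega$ of a cycle satisfies $\bar\omega\le0$. The weights $\omega-\bar\omega$ admit no negative cycle. Hence shortest-path potentials give real numbers $\pi_j$ with
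\[
\omega(\ell_j,i)\ge\bar\omega+\pi_i-\pi_j\qquad\text{for all }i,j.
\]
Call an arc tight if equality holds. Every cycle of mean $\bar\omega$ consists of tight arcs. Take a cycle of tight arcs with the least number $h$ of vertices. There is no further tight arc among these vertices, since it would give a shorter such cycle. In the corresponding principal minor of $\theta(E)$, the term of this cycle thus has order $h\bar\omega$, and all other terms have larger order. The minor has order $h\bar\omega\le0$, a contradiction.
\end{proof}

\begin{remark}
The minima defining $a,c,\omega$ are attained on any basis of $\Kc_k$. They are computed in polynomial time from the determinants and adjugates of $P^0$ and $Q^0$, and their finite values have modulus at most $(p+1)L$. So the test of Theorem~\ref{thm:rd} takes polynomial time for one $\ell$, which settles the cases $\delta=0$ and $N=pL$. The left-hand sides of~\eqref{eq:path} and~\eqref{eq:cycle} are minimized by dynamic programming over the first vertex, the current vertex, the length, and the part of $\delta\le pL$ already used. Hence the square case is also decidable in polynomial time.
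\end{remark}

\begin{proposition}\label{prop:hard}
For data consisting of several sequences, with $m>p$ and $L,N$ part of the input, deciding informativity for a given vector relative degree is coNP-hard.
\end{proposition}

\begin{proof}
Given $M\in\Q^{p\times g}$ and $1\le\delta\le p$, it is NP-complete to decide whether some row $\eta\ne0$ with at most $\delta$ nonzero entries satisfies $\eta M=0$, see~\cite[Thm.~1]{TP}. Put $m=p+g$, $r_j=p+1-j$, $\nu_j=2pj$, $L=\nu_p+1$ and $N=|\nu|+\delta$. By Lemma~\ref{lem:real}, take data generated by the rows
\[
R^0_j=\big(-s^{r_j}(\epsilon_j^\top,0),\ \epsilon_j^\top\big)\ \text{ at level }\nu_j,\qquad
f_j=\big(s^{r_j}(\epsilon_j^\top,M_j),\ 0\big)\ \text{ at level }\nu_j+1 .
\]
Then $(R^0,\nu)$ is a reference model with vector relative degree $r$, $\Gamma=I$ and $G^0=[I,0]$.

An admissible $\ell$ satisfies $\ell_j\le\nu_j+p<\nu_{j+1}$ for $j<p$. Hence any $E_j\in\Kc_{\ell_j}$ has the form $\sum_{i\le j}(g_{ji}R^0_i+h_{ji}f_i)$ with polynomials $g_{ji},h_{ji}$ and $g_{ji}(0)=0$. The number $\tau_j=h_{jj}(0)$ is zero if $\ell_j=\nu_j$, and arbitrary otherwise. We have $\beta_i(E_j)=g_{ji}$ and $\alpha(E_j)=\sum_{i\le j}h_{ji}f_i^u$. Since $r_i>r_j$ for $i<j$, induction on $j$ in~\eqref{eq:X} gives
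\[
X_j=-\tau_js^{r_j}(\epsilon_j^\top,M_j)+O(s^{r_j+1}).
\]
So $\ord H_j\ge r_j$ always holds. The decoupling matrices in the families $\Fc_\ell$ are exactly the matrices $[I-\Delta,-\Delta M]$, where $\Delta=\diag(\tau_j)$ has at most $\delta$ nonzero entries. A row $\eta$ annihilates such a matrix exactly when $\eta=\eta\Delta$ and $\eta M=0$. By Lemma~\ref{lem:red}, the data fail to be informative for $r$ exactly when the given instance has a solution.
\end{proof}

\section{Zero dynamics of linear systems}\label{sec:zd}

\subsection{Stability of zero dynamics and data informativity}

By Lemma~\ref{lem:basic}(iii), we must decide whether some explaining system satisfies $Q(\lambda)v=0$ with $\lambda\in\DD$ and $v\ne0$. As in~\cite{ET}, we try to create such a zero by a real perturbation that the data do not detect. Here the available perturbations depend on the row, and as a consequence isolated points $\lambda$ need separate attention.

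Let $F_k$ be the polynomial matrix whose rows are the parts $e^u$ of a basis of $\Kc_k$. Let $Q^0_{<k}$ and $Q^0_{=k}$ consist of the rows $Q^0_i$ with $\nu_i<k$ and $\nu_i=k$, respectively.

\begin{definition}
A pair $(k,\lambda)\in\{\nu_1,\dots,\nu_p\}\times\DD$ is \emph{critical} if there is $v\in\ker Q^0_{<k}(\lambda)\subseteq\C^m$ such that $F_k(\lambda)v\ne0$ and each entry of $Q^0_{=k}(\lambda)v$ is a real linear combination of the entries of $F_k(\lambda)v$.
\end{definition}

This property is decided by linear algebra.

\begin{lemma}\label{lem:crit}
Let the columns of $Z$ be a basis of $\ker Q^0_{<k}(\lambda)$, and let $\rho$ be the dimension of the real span of the rows of $F_k(\lambda)Z$.
\begin{enumerate}
\item[(i)] If $\rho=0$, then $(k,\lambda)$ is not critical. If $\rho\ge2$, then it is critical.
\item[(ii)] If $\rho=1$ and $f$ is a nonzero row of $F_k(\lambda)Z$, then $(k,\lambda)$ is critical if, and only if, the real-linear equations $fx=1$, $\operatorname{Im}\big(Q^0_{=k}(\lambda)Zx\big)=0$ have a complex solution $x$.
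\item[(iii)] If $\lambda$ is real and $\rho\ge1$, then $(k,\lambda)$ is critical and $v$ can be chosen real.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $\rho=0$ is clear. If $\rho\ge2$, take two rows $f,g$ that are independent over $\R$. Either they are independent over $\C$, or $g$ is a nonreal multiple of $f$. In both cases there is $x$ such that $fx$ and $gx$ span $\C$ over $\R$, and we take $v=Zx$.

If $\rho=1$, the entries of $F_k(\lambda)Zx$ have the real span $\R fx$. The defining property is invariant under multiplication of $v$ by a nonzero complex number, so we may normalize $fx=1$. This gives (ii).

In (iii) the kernel has a real basis. Hence it contains a real $v$ with $F_k(\lambda)v\ne0$, and this $v$ has the required property.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:zd}
Assume~\eqref{eq:standing}, and let $m$ and $p$ be arbitrary. If $N=|\nu|$, then the data are informative for stability of the zero dynamics if, and only if,
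\begin{enumerate}
\item[(a)] $\rk Q^0(\lambda)=m$ for all $\lambda\in\DD$,
\end{enumerate}
and, for every $k\in\{\nu_1,\dots,\nu_p\}$,
\begin{enumerate}
\item[(b)] $\nrk F_k=\nrk Q^0_{<k}$, and
\item[(c)] $(k,\lambda)$ is not critical for any of the finitely many $\lambda\in\DD$ with $\rk Q^0_{<k}(\lambda)<\nrk Q^0_{<k}$.
\end{enumerate}
If $N>|\nu|$, then the data are informative for stability of the zero dynamics if, and only if, (a) holds and $F_L=0$.
\end{theorem}

\begin{proof}
Condition (a) is necessary because $\Bc^0\in\Sigma_\Dc$. Assume it from now on.

\textbf{Step 1}: Let $N=|\nu|$. We show that the data are informative exactly when there is no critical pair.

If the data are not informative, then by Lemma~\ref{lem:param}(iii) there are $R^0+E\in\Fc_\nu$, $\lambda\in\DD$ and $v\neq0$ with
\begin{equation}\label{eq:zero}
Q^0_i(\lambda)v+E_i^u(\lambda)v=0\qquad\text{for all }i.
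\end{equation}
By (a) there is a least $k$ with $Q^0_{=k}(\lambda)v\ne0$, and then $v\in\ker Q^0_{<k}(\lambda)$. By~\eqref{eq:zero}, the entries of $Q^0_{=k}(\lambda)v$ are real combinations of those of $F_k(\lambda)v$. In particular $F_k(\lambda)v\ne0$, so $(k,\lambda)$ is critical.

Conversely, let $(k,\lambda)$ be critical with vector $v$. If $\lambda$ is real, take $v$ real, by Lemma~\ref{lem:crit}. We construct rows $E_i\in\Kc_{\nu_i}$ satisfying~\eqref{eq:zero}. For $\nu_i<k$ take $E_i=0$. For $\nu_i=k$ a suitable row exists by the definition of a critical pair. For $\nu_i>k$, choose $e\in\Kc_k$ with $e^u(\lambda)v\ne0$ and real numbers $c_0,c_1$ with
\[
c_0+c_1\lambda=-\frac{Q^0_i(\lambda)v}{e^u(\lambda)v}.
\]
This is possible because either $\lambda$ is nonreal or the right-hand side is real. By~\eqref{eq:shift}, the row $E_i=(c_0+c_1s)e$ lies in $\Kc_{k+1}\subseteq\Kc_{\nu_i}$. Thus $\Bc(R^0+E,\nu)\in\Sigma_\Dc$ does not have stable zero dynamics.

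\textbf{Step 2}: We show that the absence of critical pairs is equivalent to (b) and (c). By~\eqref{eq:shift}, the rows of $sQ^0_{<k}$ are real combinations of the rows of $F_k$. Hence, over $\R(s)$, the row space of $F_k$ contains that of $Q^0_{<k}$.

If (b) fails, then $\rk F_k(\lambda)>\rk Q^0_{<k}(\lambda)$ for all but finitely many $\lambda\in(0,1)$. For these $\lambda$, the pair $(k,\lambda)$ is critical by Lemma~\ref{lem:crit}(iii). If (b) holds and $\rk Q^0_{<k}(\lambda)=\nrk Q^0_{<k}$, then
\[
\rk\begin{bmatrix}Q^0_{<k}(\lambda)\\F_k(\lambda)\end{bmatrix}\le\nrk F_k=\rk Q^0_{<k}(\lambda).
\]
So $F_k(\lambda)$ vanishes on $\ker Q^0_{<k}(\lambda)$, and $(k,\lambda)$ is not critical. The remaining pairs are those in (c).

\textbf{Step 3}: Let $N>|\nu|$. If $F_L=0$, then by Lemma~\ref{lem:param}(ii) every system in $\Sigma_\Dc$ has a model with $Q=UQ^0$, where $U$ is constant and invertible. So (a) implies informativity.

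If $F_L\neq0$, choose $\lambda\in(0,1)$, $v\in\R^m$ and $e\in\Kc_L$ with $e^u(\lambda)v\ne0$. By (a) there is a least $i$ with $Q^0_i(\lambda)v\ne0$. If $\nu_i=L$, add real multiples of $e$ to the rows $R^0_j$, $j\ge i$, so that $Q(\lambda)v=0$. The resulting matrix lies in $\Fc_\nu$. If $\nu_i<L$, subtract real multiples of $R^0_i$ from the rows $R^0_j$, $j>i$, so that $Q_j(\lambda)v=0$. Then replace $R^0_i$ by $(1-s/\lambda)R^0_i\in\Nc_{\nu_i+1}$. This gives an explaining model with the admissible index vector $\nu+\epsilon_i$ and with $Q(\lambda)v=0$. In both cases the data are not informative.
\end{proof}

For square systems, condition (c) disappears. The second part of the next result characterizes the joint property considered in~\cite[Thm.~25]{SB}.

\begin{corollary}\label{cor:square}
Assume~\eqref{eq:standing} and $m=p$.
\begin{enumerate}
\item[(i)] The data are informative for stability of the zero dynamics if, and only if, $N=|\nu|$, $\det Q^0$ has no zero in $\DD$, and
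\[
\nrk F_k=\#\{i:\nu_i<k\}\qquad\text{for all }k\in\{\nu_1,\dots,\nu_p\}.
\]
In this case $\det Q=\det Q^0$ for all $R\in\Fc_\nu$.
\item[(ii)] The data are informative both for stability of the zero dynamics and for the existence of a vector relative degree if, and only if, the conditions in (i) hold, $\Bc^0$ has a vector relative degree $r$, and $\ord\Gamma_{ij}+d_j(\nu)\ge r_i$ for all $i,j$. In this case all systems in $\Sigma_\Dc$ have vector relative degree $r$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Assume condition (a) of Theorem~\ref{thm:zd}. If $|\nu|<N\le pL$, then $\nu_1<L$ and $sR^0_1\in\Kc_L$. Since $Q_1^0\ne0$, we get $F_L\ne0$, and the data are not informative. Let $N=|\nu|$. Since $Q^0_{<k}(\lambda)$ has full row rank on $\DD$, condition (c) is void and (b) takes the stated form. By (b), each $E^u_i$ is a rational combination of the rows $Q_j^0$ with $\nu_j<\nu_i$. So $E^u(Q^0)^{-1}$ is strictly lower triangular, and $\det Q=\det Q^0$.

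(ii) Assume the conditions in (i). Then $\ord\det H=\ord\det Q^0$ throughout $\Fc_\nu$. If the additional conditions hold, then $\ord H_i\ge r_i$ by Lemma~\ref{lem:delay}, and $\ord\det H=|r|$. Hence $\det G\ne0$.

Conversely, suppose that each $R\in\Fc_\nu$ has a vector relative degree $r(R)$. Then $r_i(R)=\ord H_i$, and $|r(R)|=\ord\det H$ does not depend on $R$. The coefficients of $H$ are polynomials in $E$, so a generic $R^*\in\Fc_\nu$ minimizes all orders $\ord H_i$ simultaneously. Thus $r(R)\ge r(R^*)$, and equality of the sums gives $r(R)=r(R^*)$ for all $R$. The inequalities now follow from Theorem~\ref{thm:rd}.
\end{proof}

\begin{remark}
Corollary~\ref{cor:square} remains true if $L$ and $N$ are known to be the exact lag and McMillan degree, and only systems with these values are admitted. If $N=|\nu|$, all systems in $\Sigma_\Dc$ have the index vector $\nu$, so the two classes coincide. If $N>|\nu|$, the true system has an admissible index vector $\ell$ with $\ell_i>\nu_i$ for some $i$. Multiplying $R^0_i$ by $1-s$ gives an explaining model with index vector $\ell$ and $\det Q(1)=0$, so informativity fails in both classes.
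\end{remark}

\subsection{Stability of zero dynamics for controllable systems}

For square systems, Corollary~\ref{cor:square} requires $N=|\nu|$, because a spare state can carry an unstable uncontrollable mode that the experiment did not excite. This obstacle disappears if the system is known to be controllable. Let $m=p$, and let $\Sigma^c_\Dc$ be the set of systems in $\Sigma_\Dc$ that are controllable and invertible, the latter meaning $\det H\ne0$. Invertibility is weaker than the existence of a vector relative degree. We assume $\Sigma^c_\Dc\ne\emptyset$.

The system $\Bc^0$ need not belong to this class, so we use different indices. Let $\mu_i$ be the least $k$ such that the rows $e^u$, $e\in\Nc_k$, span a space of dimension at least $i$ over $\R(s)$. Choose rows $R^\sharp_i\in\Nc_{\mu_i}$ such that $R^\sharp=[Q^\sharp,P^\sharp]$ has $\det Q^\sharp\ne0$. In this subsection the index vectors of models are ordered increasingly. By invertibility, every model $(R,\ell)$ of a system in $\Sigma^c_\Dc$ satisfies $\ell\ge\mu$, so $|\mu|\le N$ and $\mu_p\le L$. If $|\mu|<N$, then by~\eqref{eq:standing} there is a largest $j$ with $\mu_j<L$, and we put
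\[
\kappa=\min\{L,\ \mu_j+N-|\mu|\}>\mu_j .
\]
This number plays the role of the data-dependent lag bound in~\cite{CR}.

\begin{theorem}\label{thm:contr}
Assume~\eqref{eq:standing}, $m=p$ and $\Sigma^c_\Dc\neq\emptyset$. All systems in $\Sigma^c_\Dc$ have stable zero dynamics if, and only if,
\begin{enumerate}
\item[(a)] $\det Q^\sharp$ has no zero in $\DD$,
\item[(b)] for every $i$ and every $e\in\Nc_{\mu_i}$, the $i$-th entry of $e^u(Q^\sharp)^{-1}$ is constant, and
\item[(c)] either $|\mu|=N$, or $\dim\Nc_\kappa=\sum_i\max\{0,\kappa+1-\mu_i\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1}: Consider any matrix $R$ with $R_i\in\Nc_{\ell_i}$ and $\det Q\ne0$ that satisfies
\begin{equation}\label{eq:const}
(e^uQ^{-1})_i\in\R\qquad\text{for all $i$ and all }e\in\Nc_{\ell_i}.
\end{equation}
If $e\in\Nc_k$ with $k<\ell_i$, then~\eqref{eq:const} applies to both $e$ and $se$, so $(e^uQ^{-1})_i=0$. Hence the rows $e^u$, $e\in\Nc_k$, span a space of dimension $\#\{i:\ell_i\le k\}$, which means $\ell=\mu$.

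Moreover, if $R'$ is another matrix with $R'_i\in\Nc_{\ell_i}$, then $\Theta=Q'Q^{-1}$ is block lower triangular with constant diagonal blocks, where the blocks collect equal values of $\ell_i$. So $\det Q'$ is a constant multiple of $\det Q$. If $\det Q'\ne0$, then $\Theta^{-1}$ has the same form, and $e^uQ'^{-1}=(e^uQ^{-1})\Theta^{-1}$ shows that $R'$ also satisfies~\eqref{eq:const}.

\textbf{Step 2}: We show sufficiency. Let $(R,\ell)$ be a model of a system in $\Sigma^c_\Dc$. It suffices to prove $\ell=\mu$, because then (b) and Step~1 show that $\det Q$ is a nonzero constant multiple of $\det Q^\sharp$. If $|\mu|=N$, this is clear.

Let $|\mu|<N$ and $q=\#\{i:\mu_i\le\kappa\}$. Thus $q=p$ if $\kappa=L$, and $q=j$ otherwise. For $i>q$ we have $\ell_i=\mu_i=L$. For $i\le q$ we have $\ell_i\le\kappa$, since $\ell_i\le\min\{L,\mu_i+N-|\mu|\}$. The rows $s^hR^\sharp_i$, $0\le h\le\kappa-\mu_i$, are linearly independent, so by (c) they form a basis of $\Nc_\kappa$. Hence
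\[
R_i=\sum_{h\le q}W_{ih}R^\sharp_h,\qquad i\le q,
\]
with uniquely determined polynomials $W_{ih}$. As $s^{\kappa-\ell_i}R_i\in\Nc_\kappa$ as well, $\deg W_{ih}\le\ell_i-\mu_h$. Homogenize $W_{ih}$ in this degree. The determinant of the resulting matrix is a binary form of degree $\sum_{i\le q}(\ell_i-\mu_i)$. At any of its zeros the first $q$ rows of $\hat R$ are dependent. By Lemma~\ref{lem:basic}(ii) it has no zero in $\C^2\setminus\{0\}$. So its degree is zero, and $\ell=\mu$.

\textbf{Step 3}: We show necessity of (a) and (b). Suppose that all systems in $\Sigma^c_\Dc$ have stable zero dynamics, and let $(R,\ell)$ be a model of one of them. For $e\in\Nc_{\ell_i}$ replace $R_i$ by $R_i+\tau e$. The complex $\tau$ for which the homogenized matrix loses rank somewhere on the projective line form an algebraic set. It does not contain $0$ and is therefore finite. Likewise, $\det P(0)\ne0$ and $\det Q\ne0$ fail for only finitely many $\tau$. So all but finitely many real $\tau$ give systems in $\Sigma^c_\Dc$.

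The replacement multiplies $\det Q$ by $1+\tau g$, where $g=(e^uQ^{-1})_i$. If $g$ were not constant, then $\tau=-1/g(\lambda)$ would take infinitely many values for $\lambda\in(0,1)$. One of them would give a system in $\Sigma^c_\Dc$ with $\det Q(\lambda)=0$. Hence~\eqref{eq:const} holds. By Step~1, every system in $\Sigma^c_\Dc$ has McMillan degree $|\mu|$, and (a) and (b) hold.

\textbf{Step 4}: We show necessity of (c). Let $(R,\mu)$ be as in Step~3, and suppose that (c) fails. The rows $s^hR_i$, $0\le h\le\kappa-\mu_i$, are independent elements of $\Nc_\kappa$, so some $e\in\Nc_\kappa$ lies outside their span.

By Lemma~\ref{lem:basic}(ii), $R(\lambda)$ has rank $p$ for all $\lambda\in\C$, and so does the matrix with rows $[s^{\mu_i}]R_i$. That is, $R$ is a minimal basis~\cite{For}. If $e$ were a rational combination of the rows $R_i$, the first property would make the coefficients polynomials, and the second would bound their degrees by $\kappa-\mu_i$. Therefore $e$ is not such a combination. Let $\hat e$ be its homogenization in degree $\kappa$. The rows of $\hat R$ and $\hat e$ are independent outside finitely many points of the projective line. At a fixed representative of each exceptional point, $\hat e=\eta\hat R$ for some complex row $\eta$.

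Now replace $R_j$ by $\gamma R_j+e\in\Nc_\kappa$ and its index by $\kappa$, where $\gamma$ is a real polynomial of degree at most $\kappa-\mu_j$ with homogenization $\hat\gamma$. After reordering, we obtain a model of a controllable and invertible system, provided that $\hat\gamma+\eta_j\ne0$ at each exceptional point and
\[
\gamma(0)+\big(e^y(0)P(0)^{-1}\big)_j\ne0,\qquad \gamma+(e^uQ^{-1})_j\ne0 .
\]
These conditions exclude only finitely many proper affine subspaces of polynomials $\gamma$. The new system explains $\Dc$ and has lag at most $L$. Its McMillan degree $|\mu|+\kappa-\mu_j$ is at most $N$ and greater than $|\mu|$. This contradicts Step~3.
\end{proof}

\subsection{Instability of zero dynamics}

The data are informative for instability of the zero dynamics if no system in $\Sigma_\Dc$ has stable zero dynamics. This question contains static output feedback stabilization. An analogous observation for input--state data with affine prior constraints appears in~\cite[Prop.~3]{Zhang}.

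\begin{proposition}\label{prop:unst}
For data consisting of several sequences, deciding informativity for instability of the zero dynamics is coNP-hard, even if $m=p=1$ and $N=L$.
\end{proposition}

\begin{proof}
By~\cite[Thm.~5]{ACNT}, it is NP-hard to decide for given $A\in\Q^{n\times n}$, $B\in\Q^{n\times g}$ and $C\in\Q^{1\times n}$ whether $A+BKC$ is Schur stable for some $K\in\R^{g\times1}$. Since $C$ is a single row,
\[
\det\big(I-s(A+BKC)\big)=q_0(s)+\sum_{i=1}^gK_iq_i(s)
\]
with polynomials $q_i$ of degree at most $n$ that are computable in polynomial time. Put $L=N=n$, and take data generated by $(q_0,1),(q_1,0),\dots,(q_g,0)$ at level $n$. Then $\nu=n$. By Lemma~\ref{lem:param}(iii), the systems in $\Sigma_\Dc$ are those with $P=1$ and $Q=\det(I-s(A+BKC))$ for some $K$. This polynomial has no zero in $\DD$ exactly when $A+BKC$ is Schur stable.
\end{proof}

\subsection{Numerical examples}

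The first two examples concern statements of~\cite{SB}, with the model class restricted by the known lag and McMillan degree.

\begin{example}\label{ex:a}
Let $m=p=L=N=1$, $u=(0,1,0)$ and $y=(0,0,1)$. Then $\nu=1$, $R^0=(-s,1)$ and $\Kc_1=\spn\{(0,s)\}$. The explaining systems are
\[
y(t)=\tau y(t-1)+u(t-1),\qquad\tau\in\R.
\]
All have relative degree $1$ and stable zero dynamics, in agreement with Corollary~\ref{cor:square}. Condition (a) of~\cite[Thm.~25]{SB} requires $\dim\big(\Hc_2(y)\ker\Hc_2(u)\big)=1$, but $\Hc_2(u)$ is invertible. Hence that condition is not necessary.
\end{example}

\begin{example}
Let $m=p=1$, $L=N=2$, $u=(1,0,0,0,0,1)$ and $y=(0,0,4,0,0,1)$. The explaining systems are
\[
y(t)=u(t)+\tau u(t-1)+4u(t-2),\qquad\tau\in\R.
\]
The roots of $1+\tau s+4s^2$ have product $1/4$, so the data are informative for instability. However, the only trajectory $(u,0)$ common to all these systems is zero. Thus instability can be certain although the most powerful unfalsified model has trivial zero dynamics, contrary to the ``only if'' part of~\cite[Thm.~26(ii)]{SB}.
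\end{example}

\begin{example}
Let $m=p=2$, $L=N=1$, and
\[
u_1=y_1=(0,0,0,1),\qquad u_2=(0,1,0,0),\qquad y_2=(0,0,1,0).
\]
Then $\nu=(0,1)$, $Q^0=-\diag(1,s)$, $P^0=I$, $\Kc_0=\{0\}$, and $\Kc_1$ is spanned by $(s,0,0,0)$, $(0,0,s,0)$ and $(1,0,0,-s)$. Since $\nrk F_1=1$, Corollary~\ref{cor:square}(i) gives informativity for stable zero dynamics. The explaining systems are
\[
y_1(t)=u_1(t),\qquad y_2(t)=u_2(t-1)+\tau_1u_1(t-1)+\tau_2\big(u_1(t)-y_2(t-1)\big).
\]
None of those with $\tau_2\ne0$ has a vector relative degree, so this case lies outside the scope of~\cite[Thm.~25]{SB}.
\end{example}

\begin{example}
Let $m=1$, $p=2$, $L=3$ and $N=5$. Take data generated by $(1+s^2,1,0)$ at level $2$ and by $(q,0,1)$ and $(1,0,0)$ at level $3$, where $q=s$ or $q=1$. Then $\nu=(2,3)$, and the explaining systems have
\[
Q=\big(1+s^2,\ q+\tau_1+\tau_2s(1+s^2)\big)^\top,\qquad\tau_1,\tau_2\in\R .
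\]
Conditions (a) and (b) of Theorem~\ref{thm:zd} hold for both choices of $q$, and $\rho=1$ for $k=3$ and $\lambda=\pm\mathrm i$. For $q=s$ the data are informative, since $\pm\mathrm i+\tau_1\ne0$. For $q=1$ they are not, as $\tau_1=-1$ shows. Hence condition (c) cannot be omitted, and both outcomes of Lemma~\ref{lem:crit}(ii) occur.
\end{example}

\section{Conclusion}\label{sec:con}

For noise-free discrete-time data and upper bounds on the lag and the McMillan degree, we have characterized informativity for the vector relative degree and for stable zero dynamics, with any numbers of inputs and outputs. All conditions are computed from left kernels of Hankel matrices of the data.

Several questions remain open. Controllability as prior knowledge is treated here only for the zero dynamics of square invertible systems. The two hardness proofs use several data sequences, and we do not know whether the results persist for a single one. Noisy data and sampled continuous-time systems are not covered.

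\begin{thebibliography}{99}

\bibitem{ACNT} A.~A. Ahmadi, A.~Chaudhry, I.~Narang, and Y.~Tang. Complexity of output feedback stabilization. arXiv:2609.20636, 2026.

\bibitem{AW} A.~C. Antoulas and J.~C. Willems. A behavioral approach to linear exact modeling. \emph{IEEE Trans. Autom. Control}, 38(12):1776--1802, 1993.

\bibitem{BIR} T.~Berger, A.~Ilchmann, and E.~P. Ryan. Funnel control -- a survey. \emph{Annual Reviews in Control}, 60:101024, 2025.

\bibitem{CR} M.~K. Camlibel and P.~Rapisarda. Beyond the fundamental lemma: from finite time series to linear system. arXiv:2405.18962, 2024.

\bibitem{CP} F.~Celi and F.~Pasqualetti. Data-driven meets geometric control: zero dynamics, subspace stabilization, and malicious attacks. arXiv:2201.03656, 2022.

\bibitem{ET} J.~Eising and H.~L. Trentelman. Informativity of noisy data for structural properties of linear systems. arXiv:2010.15564, 2020.

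\bibitem{For} G.~D. Forney. Minimal bases of rational vector spaces, with applications to multivariable linear systems. \emph{SIAM J. Control}, 13(3):493--520, 1975.

\bibitem{Heij} C.~Heij. System identifiability from finite time series. \emph{Automatica}, 29(4):1065--1077, 1993.

\bibitem{Kai} T.~Kailath. \emph{Linear Systems}. Prentice-Hall, 1980.

\bibitem{SB} J.~Schaa and T.~Berger. Data-based analysis of relative degree and zero dynamics in linear systems. arXiv:2601.05395, 2026.

\bibitem{SC} J.~Stevens and J.~Coulson. Informativity for data-driven prediction. arXiv:2604.11726, 2026.

\bibitem{TP} A.~M. Tillmann and M.~E. Pfetsch. The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing. \emph{IEEE Trans. Inf. Theory}, 60(2):1248--1259, 2014.

\bibitem{WETC} H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel. Data informativity: a new perspective on data-driven analysis and control. \emph{IEEE Trans. Autom. Control}, 65(11):4753--4768, 2020.

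\bibitem{W86} J.~C. Willems. From time series to linear system, Parts I and II. \emph{Automatica}, 22:561--580 and 675--694, 1986.

\bibitem{Zhang} Y.~Zhang, W.~Xu, Y.~Feng, K.~Huang, and K.~You. Weak and strong data informativity with structural priors for system analysis. arXiv:2610.38459, 2026.

\end{thebibliography}

\end{document}
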